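# Simple Rounding Bounds for Low-Rank Relaxations via Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider randomized rounding of rank-$k$ relaxations of MAP inference in binary pairwise models. Frostig, Wang, Liang, and Manning proved that, for positive semidefinite weights, rounding keeps in expectation at least a fraction $\frac{2}{\pi\gamma(k)}=\frac2\pi\left(1+\frac1{2k}+o(\frac1k)\right)$ of the relaxed objective. Their proof depends on harmonic analysis on the sphere. We prove the same theorem, with the same constant, from one reflection symmetry and Jensen's inequality. The argument also gives the companion bound between the rank-$k$ and semidefinite optima.

## 1 Introduction

Maximum *a posteriori* (MAP) inference in a binary pairwise Markov random field amounts to maximizing a quadratic form $x^\top Ax$ over sign vectors $x$. A practical approach replaces each sign by a unit vector in $\mathbb R^k$, optimizes, and recovers signs by cutting with a random hyperplane. The main guarantee of Frostig, Wang, Liang, and Manning [1, Theorem 3.5] bounds the loss in this last step as a function of $k$.

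The proof in [1] is brief because it delegates the work to a lemma of Briët, de Oliveira Filho, and Vallentin [2]. It first computes the correlation of each pair of rounded signs, which is an arcsine. The lemma then says how large a linear term can be subtracted from the arcsine while keeping a positive definite kernel on the sphere. That lemma rests on Schoenberg's theorem [3] and expansions in Jacobi polynomials.

The first part of this paper gives a proof that never computes a correlation. We rotate the relaxed solution at random, take the sign of every entry, and rotate back. The objective of the resulting matrix is the total objective of $k$ hyperplane roundings, and its mean is a multiple of the solution we started from. Since the objective is convex, the theorem follows (Section 3.1).

The second part concerns the gap between the low-rank and semidefinite relaxations (Section 3.2). The same argument proves the bound that [1] quotes for this gap. We also show that the saturation bound of [1] needs an extra hypothesis, and prove a corrected version.

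## 2 Setup and background

**Notation** The $i$'th row of a matrix $X$ is the row vector $X_i$. The function $\operatorname{sign}$ acts entrywise, with $\operatorname{sign}(0)=1$. A *random rotation* is a matrix $Q$ drawn from the uniform (Haar) distribution on the orthogonal group. For a fixed orthogonal $U$, both $UQ$ and $QU$ are distributed as $Q$. In particular, each column of $Q$ is uniform on the unit sphere, and so is $uQ$ for any unit row vector $u$.

**Definition 2.1.** *Fix a symmetric $A\in\mathbb R^{n\times n}$. For any matrix $Z$ with $n$ rows, let*

$$F(Z)=\operatorname{tr}(Z^\top AZ).$$

*The problem $\mathrm{LRP}_k$ is to maximize $F(X)$ over $X\in\mathbb R^{n\times k}$ with rows of unit Euclidean norm.*

The case $k=1$ is the MAP problem, with objective $\mathrm{IQP}(x)=x^\top Ax$. Under the substitution $S=XX^\top$, the case $k=n$ is the semidefinite program (SDP) of maximizing $\operatorname{tr}(AS)$ over $S\succeq0$ with unit diagonal.

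We use three immediate properties of $F$. It is the sum of $\mathrm{IQP}$ over the columns of its argument. It is unchanged by right multiplication with an orthogonal matrix. It is convex when $A\succeq0$.

**Definition 2.2.** *The randomized rounding of $X\in\mathbb R^{n\times k}$ is $\mathrm{rrd}(X)=\operatorname{sign}(Xg)$, where $g$ is uniform on the unit sphere of $\mathbb R^k$.*

The bounds are expressed through

$$\gamma(k)=\frac2k\left(\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}\right)^2 .$$

## 3 Understanding the tradeoff through convexity

Let $X^\star$ and $S^\star$ be optimal for $\mathrm{LRP}_k$ and the SDP. The analysis in [1] tracks the effect of rank through the *rounding ratio* $R(k)=\mathbb E[\mathrm{IQP}(\mathrm{rrd}(X^\star))]/F(X^\star)$ and the *tightening ratio* $T(k)=F(X^\star)/\operatorname{tr}(AS^\star)$. We bound them in that order.

### 3.1 The rounding ratio is bounded by Jensen's inequality

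The main theorem covers every feasible point, whether or not it is optimal.

**Theorem 3.1** ([1, Theorem 3.5]). *If $A\succeq0$ and $X\in\mathbb R^{n\times k}$ has unit rows, then*

$$\mathbb E[\mathrm{IQP}(\mathrm{rrd}(X))]\ \ge\ \frac{2}{\pi\gamma(k)}\,F(X),\qquad\text{where}\quad \frac{2}{\pi\gamma(k)}=\frac2\pi\left(1+\frac1{2k}+O\!\left(\frac1{k^2}\right)\right).\tag{1}$$

The complete proof is in Appendix A.1.1. It studies the single random matrix $Y=\operatorname{sign}(XQ)\,Q^\top$, where $Q$ is a random rotation. Writing $m_k=\mathbb E|g_1|$, the argument is

$$k\,\mathbb E[\mathrm{IQP}(\mathrm{rrd}(X))]\ =\ \mathbb E[F(Y)]\ \ge\ F(\mathbb E[Y])\ =\ (km_k)^2F(X).\tag{2}$$

The first equality holds because each column of $\operatorname{sign}(XQ)$ is a rounding of $X$. The last holds because symmetry forces $\mathbb E[Y_i]$ to be parallel to $X_i$. The constant in (1) is $km_k^2$.

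The use of Jensen's inequality costs nothing in the worst case.

**Proposition 3.2.** *For every $k$, inequality (1) fails for some $n$, $A\succeq0$, and $X$ if its constant is increased.*

Appendix A.1.2 verifies this on a sampled version of Grothendieck's classical example, whose rank-dependent form is analyzed in [4].

### 3.2 The tightening ratio is bounded in the same way

Taking a sign normalizes a single coordinate. Normalizing blocks of $k$ coordinates instead gives the bound $T(k)\ge\gamma(k)$, which [1] takes from [2].

**Theorem 3.3** ([2, Theorem 1]). *Let $A\succeq0$. Any SDP-feasible $S$ can be randomly rounded to an $\mathrm{LRP}_k$-feasible $\tilde X$ with $\mathbb E[F(\tilde X)]\ge\gamma(k)\operatorname{tr}(AS)$.*

The proof is in Appendix A.1.3.

Theorem 3.3 of [1] further asserts that every symmetric $A$ has an optimal SDP solution of rank at most $\operatorname{rank}A$. This is false in that generality. Take $n=3$ and the rank-one matrix $A=-\mathbf 1\mathbf 1^\top$. Three planar unit vectors summing to zero have objective $0$, whereas every sign vector has objective $-(x_1+x_2+x_3)^2\le-1$. The same example contradicts Corollary 3.4 of [1].

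The argument in [1] produces rows of norm *at most* one. A condition on the diagonal lets us return them to the sphere.

**Proposition 3.4.** *If $A\ne0$ is symmetric with nonnegative diagonal, then some optimal SDP solution has rank at most $\operatorname{rank}A$.*

This covers every nonzero $A\succeq0$. The proof, in Appendix A.1.4, is independent of the other results.

### 3.3 Comparison to earlier proofs

| Proof | Constant | Ingredients |
|---|---|---|
| Nesterov [5] | $2/\pi$ | Arcsine identity, Taylor series, Schur product theorem |
| Rietz's method [6, 7, 8] | $2/\pi$ | Auxiliary square, mixed and second Gaussian moments |
| [1] via [2]; Hildebrand [9] | $2/(\pi\gamma(k))$ | Arcsine identity, Schoenberg's theorem, orthogonal polynomials, a weighted arcsine integral |
| This paper | $2/(\pi\gamma(k))$ | One reflection, Jensen's inequality, mean length of a Gaussian vector |

Table 1: Analyses of hyperplane rounding for $A\succeq0$.

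The closest argument to ours is Rietz's method, which expands the nonnegative quantity $\mathrm{IQP}(\operatorname{sign}(Xz)-cXz)$ for a Gaussian vector $z$ and a suitably chosen $c$. The connection is exact: the slack in (2) equals

$$\mathbb E[F(Y-\mathbb E Y)]=k\,\mathbb E\big[\mathrm{IQP}(\operatorname{sign}(Xg)-km_kXg)\big].$$

This is Rietz's square with a unit vector in place of the Gaussian one. Removing the random length, which rounding ignores, is what improves $2/\pi$ to $2/(\pi\gamma(k))$. Using a whole orthonormal frame then removes the need to choose $c$, expand a square, or compute second moments.

The lemma behind the earlier proof now becomes a consequence. Taking $A=aa^\top$ in (1), for all $a$, shows that $x=\mathrm{rrd}(X)$ satisfies $\mathbb E[xx^\top]\succeq\frac{2}{\pi\gamma(k)}XX^\top$. Substituting the arcsine identity $\mathbb E[x_ix_j]=\frac2\pi\arcsin(X_iX_j^\top)$ gives Lemma 1 of [2].

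## 4 Related work and concluding remarks

Hyperplane rounding is due to Goemans and Williamson [10]. Its $2/\pi$ guarantee for positive semidefinite weights is due to Nesterov [5], and the underlying inequality appears earlier in Rietz [6]. Alon and Naor [7] brought Rietz's method to approximation algorithms. Bandeira, Kennedy, and Singer [8] extended it to matrix variables and recovered Theorem 3.3, interpreting $\gamma(k)$ through the mean length of a Gaussian vector. We use that interpretation too.

The rank-dependent rounding constant originates in [2]. It was applied to low-rank solutions in [1, 11], and derived again with Gegenbauer polynomials in [9]. Friedland and Lim [12] study related rank-dependent inequalities. The quantity $m_k$ is also classical in Banach space theory, where averaging over the sphere identifies $1/m_k$ as the 1-summing norm of the identity on Euclidean $\mathbb R^k$ [13].

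The map that rotates, takes signs, and rotates back is known as a one-bit quantizer. Vargaftik et al. [14] show that it is unbiased after rescaling, which is identity (4) below. Our contribution is to observe that this identity, applied to all rows with a shared rotation, yields the sharp rounding theorem by convexity. We are not aware of an earlier proof along these lines.

Because the argument needs no formula for correlations, it transfers readily to settings where such formulas are awkward. Appendix A.2 illustrates this with complex phases.

## References

[1] R. Frostig, S. I. Wang, P. Liang, and C. D. Manning. Simple MAP inference via low-rank relaxations. In *Advances in Neural Information Processing Systems*, 2014.

[2] J. Briët, F. M. de Oliveira Filho, and F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. In *Automata, Languages and Programming*, pages 31–42, 2010.

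[3] I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 9:96–108, 1942.

[4] J. Briët, H. Buhrman, and B. Toner. A generalized Grothendieck inequality and entanglement in XOR games. arXiv:0901.2009, 2009.

[5] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

[6] R. E. Rietz. A proof of the Grothendieck inequality. *Israel Journal of Mathematics*, 19:271–276, 1974.

[7] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4):787–803, 2006.

[8] A. S. Bandeira, C. Kennedy, and A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. arXiv:1308.5207, 2013.

[9] R. Hildebrand. Improving the constant in Nesterov's $\frac\pi2$-theorem. arXiv:2106.11290, 2021.

[10] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

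[11] R. Frostig and S. I. Wang. A sub-constant improvement in approximating the positive semidefinite Grothendieck problem. arXiv:1408.2270, 2014.

[12] S. Friedland and L.-H. Lim. Symmetric Grothendieck inequality. arXiv:2003.07345, 2020.

[13] Y. Gordon. On $p$-absolutely summing constants of Banach spaces. *Israel Journal of Mathematics*, 7:151–163, 1969.

[14] S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher. DRIVE: One-bit distributed mean estimation. arXiv:2105.08339, 2021.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Theorem 3.1

*Proof.* Let $Q$ be a $k\times k$ random rotation, and put $Y=\operatorname{sign}(XQ)\,Q^\top$ and $m_k=\mathbb E|g_1|$. Each column of $\operatorname{sign}(XQ)$ is distributed as $\mathrm{rrd}(X)$, so

$$\mathbb E[F(Y)]=\mathbb E[F(\operatorname{sign}(XQ))]=k\,\mathbb E[\mathrm{IQP}(\mathrm{rrd}(X))].\tag{3}$$

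Let $u$ be a row of $X$, and let $y=\operatorname{sign}(uQ)\,Q^\top$ be the matching row of $Y$. The reflection $U=2u^\top u-I$ fixes exactly the multiples of $u$. Replacing $Q$ by the identically distributed $UQ$ turns $y$ into $yU$. Hence $\mathbb E[y]$ is fixed by $U$, and is a multiple of $u$. The multiplier is $\mathbb E[yu^\top]=\mathbb E\|uQ\|_1=km_k$. Thus

$$\mathbb E[Y]=km_kX.\tag{4}$$

Since $F$ is convex, $\mathbb E[F(Y)]\ge F(\mathbb E[Y])$. By (3) and (4), this says

$$\mathbb E[\mathrm{IQP}(\mathrm{rrd}(X))]\ge km_k^2\,F(X).$$

It remains to evaluate the constant. In polar coordinates, a standard Gaussian $z\in\mathbb R^k$ has mean length

$$\mu_k=\frac{\int_0^\infty r^ke^{-r^2/2}\,dr}{\int_0^\infty r^{k-1}e^{-r^2/2}\,dr}=\sqrt2\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}=\sqrt{k\gamma(k)}.$$

Its direction is uniform and independent of its length, so $\mu_km_k=\mathbb E|z_1|=\sqrt{2/\pi}$. Therefore $km_k^2=2/(\pi\gamma(k))$. The expansion in (1) follows from Stirling's estimate $\Gamma(t+\frac12)/\Gamma(t)=\sqrt t\,\big(1-\frac1{8t}+O(t^{-2})\big)$ at $t=k/2$. □

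#### A.1.2 Proof of Proposition 3.2

*Proof.* Draw the $n$ rows of $X$ independently and uniformly from the unit sphere of $\mathbb R^k$, and set $A=XX^\top$. The symmetric $k\times k$ matrix $X^\top X$ has trace $n$, so $F(X)=\operatorname{tr}((X^\top X)^2)\ge n^2/k$ for every draw. On the other hand,

$$\mathrm{IQP}(\operatorname{sign}(Xg))=\Big\|\sum_i\operatorname{sign}(X_ig)X_i\Big\|_2^2 .$$

Given $g$, the summands are independent unit vectors. Reflecting about the line through $g$ shows that each has mean $m_kg^\top$. The expectation over $X$ and $g$ is therefore $n+n(n-1)m_k^2$. For some $X$, the expectation over $g$ is at most this value, and that $X$ has rounding ratio at most $km_k^2+k/n$. Now let $n\to\infty$. □

#### A.1.3 Proof of Theorem 3.3

*Proof.* Choose an integer $b$ with $N=bk\ge n$, and write $S=XX^\top$ with $X\in\mathbb R^{n\times N}$. Let $Q$ be an $N\times N$ random rotation. Split $XQ$ into $b$ blocks of $k$ columns and normalize the rows of each block, which are almost surely nonzero. This gives identically distributed $\mathrm{LRP}_k$-feasible matrices $Z^{(1)},\dots,Z^{(b)}$. Put

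$$\tilde X=Z^{(1)},\qquad Y=[Z^{(1)}\ \cdots\ Z^{(b)}]\,Q^\top .$$

As in (3), $\mathbb E[F(Y)]=b\,\mathbb E[F(\tilde X)]$.

Let $u$ and $y$ be matching rows of $X$ and $Y$, and let $U=2u^\top u-I$. Replacing $Q$ by $UQ$ again turns $y$ into $yU$, so $\mathbb E[y]=\mathbb E[yu^\top]\,u$. Here $yu^\top$ is the sum of the Euclidean lengths of the $b$ blocks of $uQ$. Each length has mean $\mu_k/\mu_N$, because a standard Gaussian in $\mathbb R^N$ has independent length and direction. Hence $\mathbb E[Y]=(b\mu_k/\mu_N)X$, and Jensen's inequality gives

$$\mathbb E[F(\tilde X)]\ \ge\ \frac{b\mu_k^2}{\mu_N^2}\,F(X)=\frac{\gamma(k)}{\gamma(N)}\operatorname{tr}(AS).$$

Finally, $\gamma(N)\le1$, since $\mu_N^2\le\mathbb E\|z\|_2^2=N$ for a standard Gaussian $z\in\mathbb R^N$. □

#### A.1.4 Proof of Proposition 3.4

*Proof.* We begin with the rank reduction of [1]. Let $XX^\top$ be optimal, with $X\in\mathbb R^{n\times n}$. Choose a subspace $V$ of dimension $\operatorname{rank}A\ge1$ containing the rows of $AX$, and let $P$ be the orthogonal projection onto $V$. Then $AXP=AX$, so

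$$F(XP)=\operatorname{tr}(X^\top AXP)=F(X).$$

The rows of $XP$ lie in the unit ball of $V$. As a function of its $i$'th row $v$ alone, $F$ equals $A_{ii}\|v\|_2^2$ plus an affine function. It is therefore convex, and attains its maximum over that ball at a unit vector. Replace the rows one at a time by such maximizers. The resulting matrix $W$ has unit rows in $V$ and satisfies $F(W)\ge F(X)$. Thus $WW^\top$ is optimal and has rank at most $\dim V$. □

### A.2 Complex variables

Let $A$ be Hermitian positive semidefinite, and let $X\in\mathbb C^{n\times k}$ have unit rows. Round to $x=\operatorname{sign}(Xg)$, where $g$ is uniform on the unit sphere of $\mathbb C^k$ and $\operatorname{sign}(w)=w/|w|$. The proof in Appendix A.1.1 applies with $Q$ a Haar unitary matrix and with conjugate transposes throughout.

Only the mean $\mathbb E|g_1|$ changes. A complex coordinate is a block of two real coordinates among $2k$, so this mean is $\mu_2/\mu_{2k}$. We obtain

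$$\mathbb E[x^*Ax]\ \ge\ \frac{\gamma(2)}{\gamma(2k)}\operatorname{tr}(X^*AX)=\frac1{4k}\left(\frac{(2k)!!}{(2k-1)!!}\right)^2\operatorname{tr}(X^*AX).$$

In [9, Section 4], the complex constant is derived from Zernike polynomials as an infinite series, and this closed form is conjectured for it.
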